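# Tight Bounds on the Krylov Basis Size for Multiagent Persistent Monitoring Among Symmetric Two-State Doors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many Krylov basis functions are needed to evaluate a persistent monitoring policy in the approximate dynamic programming framework of Deng, Chen, and Belta. The robots move among independent symmetric two-state doors whose one-step correlations have magnitude at most $\rho<1$. The monitoring task fixes the state of the team, and it is executed within expected time $L$ from every state. For fixed accuracy and at most $e^L$ doors, we show that the worst case over maps, teams, and stationary policies is $L^{2/(2-\rho^2)+o(1)}$ basis functions. The upper bound does not depend on the number of robots or rooms. The lower bound is attained by one robot that stores messages in the doors by choosing when to execute the task. With a basis of any smaller polynomial order, the least-squares method underestimates this robot's average cost per cycle by a polynomial factor. Its policy is not optimal. For optimal policies, we construct a team that needs $L^{2/(2-\rho^4)-o(1)}$ basis functions.**

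***Index Terms*—Approximate dynamic programming (ADP), Krylov subspace, lower bound, Markov decision process (MDP), persistent monitoring, reverse hypercontractivity.**

## I. Introduction

Persistent monitoring missions require a team of robots to execute a task infinitely often while obeying rules written in linear temporal logic (LTL). In a stochastic environment, the design problem becomes the minimization of the average cost per cycle (ACPC) in a Markov decision process (MDP) [1]. This MDP grows exponentially with the numbers of robots and environmental elements. Deng, Chen, and Belta [2], extending [3], therefore evaluate each policy approximately. They generate a Krylov basis from the transition matrix and minimize the Bellman residual over its span. In their case study, a Krylov parameter of 21 gives an accurate result for an MDP with 4102 states.

The computational savings of this method rest on the basis being small. However, the convergence results of [2] concern a fixed basis and do not say how large it must be. General results do not settle the question. For unrestricted average-reward MDPs, the best Bellman error after $m$ steps of a value-iteration-type method is of order $1/m$ times the norm of the relative cost vector [4]. This ignores two features of monitoring problems: the robots cannot influence the doors, and they return repeatedly to the configuration in which the task is executed.

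In this paper, we determine the exponent of the worst-case basis size for independent symmetric two-state doors. Let $\rho\in(0,1)$ bound the magnitudes of their one-step correlations. Let $L$ bound the expected time to the next execution of the task, and let there be at most $e^L$ doors. Suppose that the task fixes the team state, including the state of the specification automaton. The exponent of $L$ is then

$$\gamma=\gamma(\rho):=\frac{2}{2-\rho^2}. \tag{1}$$

It increases from 1 for memoryless doors to 2 for very persistent doors. The reason is that all memory of the past must cross an execution of the task inside the doors. By waiting for a rare door pattern, a policy can write a message into them. The basis size is governed by a tradeoff between the number of such messages and their reliability.

Our contribution has three parts. First, $L^{\gamma+o(1)}\log(1/\epsilon)$ basis functions give a Bellman residual of at most $\epsilon$ for every such stationary policy, whatever the number of robots and rooms. Second, the exponent cannot be lowered, even for one robot, if all stationary policies are to be evaluated. Third, restricting attention to optimal policies cannot lower it below $2/(2-\rho^4)$.

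## II. Problem Formulation

### A. Door and Team Models

We use the model of [2]. There are $d$ independent doors. Door $i$ has two states, $+1$ (open) and $-1$ (closed), and keeps its state in one step with probability $(1+\rho_i)/2$. We call $\rho_i$ its *correlation* and assume $|\rho_i|\le\rho<1$. We denote by $Q$ the joint transition matrix of the doors and by $\xi$ the uniform distribution on door states.

The robots move between adjacent rooms, and a robot that tries a closed door stays where it is. The controller observes all doors. The specification is $\varphi\wedge\mathsf{GF}\psi$, where $\psi$ is the optimizing task. The *team state* $v$ consists of the robots' positions and clocks and the state of the specification automaton after it has read the current label.

As in [2], we work inside an accepting maximal end component (AMEC) of the product MDP. Since $Q$ is positive, its state set has the form $V\times\{\pm1\}^d$, with $n=|V|2^d$ elements. Under a stationary policy $\mu$, the next team state $v_{t+1}$ is a function of $(v_t,s_t)$, and $s_{t+1}\sim Q(s_t,\cdot)$. We write $P$ for the resulting transition matrix.

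Let $V_\psi$ be the set of team states satisfying $\psi$, and let $K=|V_\psi|$. The task *fixes the team state* if $K=1$. We consider policies and numbers $L\ge2$ such that

$$\max_x\ \mathsf E_x\big[\min\{t\ge1:v_t\in V_\psi\}\big]\le L,\qquad d\le e^L. \tag{2}$$

### B. Krylov Approximation

Let $u_t(x)=\Pr_x(v_t\in V_\psi)$. Every transition costs one unit of time, so the residual of the Bellman equation [2, eq. (9)] at a pair $(h,\lambda)$ is

$$e(h,\lambda)=\mathbf 1-\lambda u_1-(I-P)h .$$

Suppose that $P$ has one recurrent class. Then the residual vanishes at the relative cost vector $h_\mu$ and the ACPC $\lambda_\mu$. By Kac's formula, $\lambda_\mu\le L$. We set $H=\max\{L,\operatorname{sp}(h_\mu)\}$, where $\operatorname{sp}$ denotes the maximum entry minus the minimum entry.

The basis in [2, eq. (13)] is generated by powers of $P$ applied to the cost vector $\mathbf 1$ and to a vector $p_\mu$. The latter is not defined in [2]. We take it to be $\overrightarrow P_\mu\mathbf 1=\mathbf 1-u_1$, the vector that multiplies $\lambda$ on the right side of the Bellman equation. The basis with parameter $\bar m=m-1$ then spans

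$$\mathcal K_m=\operatorname{span}\{\mathbf 1,u_1,\dots,u_m\}.$$

Since $Pu_t=u_{t+1}$, the residuals of pairs in $\mathcal K_m\times\mathbb R$ are exactly the vectors

$$e=\mathbf 1-f_w,\qquad f_w=\sum_{t=1}^{m+1}w_tu_t,\qquad \lambda=\sum_{t=1}^{m+1}w_t . \tag{3}$$

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the root mean square over all states. The *least-squares pair* $(\hat h,\hat\lambda)$ of [2] minimizes $\|e\|_2$. The normalization $\mathbf 1'h=0$ plays no role, because adding a constant to $h$ does not change $e$. Averaging $e$ under the stationary distribution gives

$$|1-\lambda/\lambda_\mu|\le\|e(h,\lambda)\|. \tag{4}$$

### C. Basis Size Problem

*Problem 1:* Fix $\rho\in(0,1)$ and $\epsilon\in(0,1/2]$. Find the smallest $m^\star(L)$ such that, for every instance with $K=1$ and every stationary policy satisfying (2), some pair in $\mathcal K_{m^\star(L)}\times\mathbb R$ has $\|e\|\le\epsilon$.

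Propositions 1 and 2 below show that $m^\star(L)=L^{\gamma+o(1)}$ as $L\to\infty$.

## III. Bounds on the Basis Size

### A. Information Carried by the Doors

A policy that waits for about $\Lambda$ steps can select a door distribution of density about $\Lambda$, but not more. We first bound how much of this selection survives one transition. Define

$$a=\frac{\rho^2}{(2-\rho^2)^2},\qquad b=\frac{\rho^2(1-\rho^2)}{(2-\rho^2)^2},$$

so that $1+a+b=\gamma$. The symbol $C$ denotes constants that depend at most on $\rho$. The proof of the following lemma is given in Appendix A.

*Lemma 1:* Let $\Lambda\ge2$, and let $\sigma,\sigma'\le\Lambda\xi$ be probability distributions on door states. Then

$$\sum_s\min\{\sigma Q(s),\Lambda^{a-b}\xi(s)\}\ge\Lambda^{-b}e^{-C\sqrt{\log\Lambda}}, \tag{5}$$

$$\sum_s\min\{\sigma Q(s),\sigma'Q(s)\}\ge\tfrac12\Lambda^{-2\rho^2/(1-\rho^2)}. \tag{6}$$

### B. Upper Bound

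Inequality (5) places a small part of every row of a transition matrix under one common measure. The next lemma converts this property into a polynomial approximation of high matrix powers. The proof appears in Appendix B.

*Lemma 2:* Let $B$ be a stochastic matrix and let $0\le G\le B$ entrywise. Suppose that every row of $G$ has sum at least $c>0$ and is dominated by one measure $\nu$ of total mass $R$. For every integer $k\ge2$, there are an integer $k'\ge k$ and a real polynomial $q$ such that

$$\|q(B)-B^{k'}\|\le\frac1k,\qquad \deg q\le C\,\frac{R}{c^2}\log^4\!\Big(\frac{2R}{c}\Big)\log k .$$

Combining the two lemmas gives the upper bound. The proof is given in Appendix C.

*Proposition 1:* Let $\mu$ satisfy (2) and have one recurrent class, and let $\epsilon\in(0,1/2]$. If

$$m\ge(KL)^{\gamma}\,e^{C\sqrt{\log(KL)}}\,\log(H/\epsilon), \tag{7}$$

then some pair in $\mathcal K_m\times\mathbb R$ has $\|e\|\le\epsilon$. If $K=1$, then (2) alone implies that there is one recurrent class and that $H\le L^C$.

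*Corollary 1:* In Proposition 1, replace $H$ by $\sqrt nH$ in (7). Then $|\hat\lambda/\lambda_\mu-1|\le\epsilon$. If, in addition, $\mu$ is greedy with respect to $(\hat h,\hat\lambda)$, then $\lambda_\mu\le\frac{1+\epsilon}{1-\epsilon}\lambda_{\mu'}$ for every proper stationary policy $\mu'$ on the AMEC with one recurrent class.

*Proof:* Some pair has $\|e\|\le\epsilon/\sqrt n$. Hence the least-squares pair has $\|e\|\le\sqrt n\|e\|_2\le\epsilon$, and (4) applies. If $\mu$ is greedy, the residual of the same pair under $\mu'$ is at least $-\epsilon$ at every state. Averaging under the stationary distribution of $\mu'$ gives $\hat\lambda\le(1+\epsilon)\lambda_{\mu'}$. ∎

*Remark 1:* Greediness is the stopping condition of the policy iteration in [2], so Corollary 1 is a performance guarantee at termination. It assumes an exact basis and exact least squares. It does not bound the number of iterations or simulation samples.

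### C. A Message Chain and Its Encoding

For the lower bound, we first construct a Markov chain on a set of *messages* that is hard for polynomial methods. The entry $y(j)$ below will be the probability of executing the task while sending message $j$. The proof is given in Appendix D.

*Lemma 3:* Fix an integer $J\ge3$. There is a constant $C_J$ with the following property. For all large integers $N$ and all $A$ with $C_J\log N\le A\le N$, there are a stochastic matrix $M$, a probability vector $\beta$, a number $\kappa\ge1/(2AN)$, and a vector $y$ with entries in $\{1/A,1/2,1\}$ such that

$$\beta_j\ge\kappa,\qquad M(j,j')\ge\kappa\beta_{j'}/\beta_j,\qquad \beta M\le2\beta. \tag{8}$$

Moreover, every stochastic $M'$ with $\|M'-M\|\le4^{-N}$ is positive, its stationary distribution $\varpi'$ satisfies $\varpi'(y)\le2/A$, and

$$|q(1)|\le16J\,\|q(M')y\|\quad\text{whenever }\deg q\le N^{J/(J+2)}/C_J. \tag{9}$$

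The next lemma gives a code for sending messages across one door transition. The proof appears in Appendix E.

*Lemma 4:* Fix $\rho\in(0,1)$ and $\eta>0$. For all large integers $\Lambda$, there are $d_0=O(\log\Lambda)$ and sets $S_1,\dots,S_\Lambda\subseteq\{\pm1\}^{d_0}$ of equal measure $\xi(S_j)\ge1/\Lambda$ with the following property. Let $\sigma_j$ be uniform on $S_j$, and let all doors have correlation $\rho$. For any $k\le\Lambda$ positive weights $\beta_j$, there is a decoder $\{\pm1\}^{d_0}\to\{1,\dots,k\}$ whose probability $W(j,j')$ of returning $j'$ on a sample from $\sigma_jQ$ satisfies

$$W(j,j')\le\Lambda^{1-\gamma(\rho)+\eta}\,\beta_{j'}/\beta_j\qquad(j\ne j').$$

A polynomial with large coefficients could exploit even rare decoding errors. The following lemma allows us to cancel their effect exactly. The proof is given in Appendix F.

*Lemma 5:* Let $M,\beta,\kappa$ satisfy (8). Let $W$ be stochastic, with $W(j,j')\le(\kappa/4)\beta_{j'}/\beta_j$ for $j\ne j'$. Then $M=W\Gamma$ for a stochastic matrix $\Gamma$.

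### D. Lower Bound

The environment has *signal doors*, which carry the code, and *coin doors* of correlation zero, which supply fresh fair bits at every step. The robot uses its room as memory. There are two *hub* rooms $o_0$ and $o_1$, and $\psi$ holds only in $o_1$. A *round* leads from one hub visit to the next, as follows.

1) *Decoding:* In the hub, the robot decodes a message $i$ from the signal doors.
2) *Drawing:* During the next $\Lambda$ steps, it uses one coin per step to draw a message $j$ from $\Gamma'(i,\cdot)$, where $\Gamma'$ is a rounding of $\Gamma$. In the last of these steps, it also records the signal state $s$.
3) *Testing:* After $t_0$ further steps, it observes the signal state $s'$ and accepts with probability
$$p\,\sigma_j(s')/Q^{t_0}(s,s'). \tag{10}$$
On rejection, it records $s'$ and repeats this step. On acceptance, it moves to $o_1$ with probability $y(j)$ and to $o_0$ otherwise.

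Each test accepts with the same probability $p$, whatever the message and the past. Thus, the timing of the rounds is independent of the messages. Appendix G specifies the parameters and proves the following result.

*Proposition 2:* Fix $\rho\in(0,1)$ and $\delta>0$. There is $c>0$ such that, for all large $L$, there is a one-robot instance with specification $\mathsf{GF}\psi$, $K=1$, $L^{O(1)}$ rooms, and $O(\log^2L)$ doors, and a deterministic stationary policy satisfying (2), with the following property. If $m\le L^{\gamma-\delta}$, then every pair in $\mathcal K_m\times\mathbb R$ with $\|e\|_2\le1$ has

$$|\lambda|\le L^{-c}\lambda_\mu .$$

In particular, $|\hat\lambda|\le L^{-c}\lambda_\mu$, and every pair in $\mathcal K_m\times\mathbb R$ has $\|e\|\ge1-L^{-c}$.

*Remark 2:* The zero pair has $\|e\|=1$. Below the threshold, the basis therefore achieves almost nothing in the maximum norm. The example has $\log n=O(\log^2L)$, so Corollary 1 applies to it with $m=L^{\gamma+o(1)}$. Hence the threshold is also sharp for the least-squares estimate itself.

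### E. Related Work

Krylov bases for value functions were studied in [5] and [6]. Convergence bounds in terms of the spectrum of the transition operator appear in [7] and [8]. Lower bounds for value-iteration-type methods were proved in [9] for discounted problems and in [4] for average-reward problems. In [10], the matrix–vector complexity of linear systems is related to polynomial approximation on a prescribed spectral set. Our question is different in that the chain must be generated by a controller among uncontrolled doors. The main work is to find which slow dynamics such a controller can sustain. We know of no earlier bound on the basis size in terms of the cycle time and the door correlation.

Several ingredients are classical. Lemma 1 combines Borell's inequality [11], [12], in an entropic form like that of [13], with Haroutunian's change of measure [14]. Lemma 2 follows Nevanlinna's treatment of a small operator plus one of low rank [15]. Lemma 3 uses a Markov inequality for domains with corners, due to Szegő [16], whose short proof we include. Lemma 4 is a Gilbert–Varshamov code with a Chernoff bound, and its unequal protection of messages is in the spirit of [17]. The quantity $\gamma-1$ plays the role of a cutoff rate per unit cost (compare [18]), the cost being the logarithm of the waiting time. Waiting for an atypical sample of a correlated source is also used for estimation in [19].

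## IV. Case Study

### A. Setup of Case Study

The policy in Proposition 2 is not optimal. We now use additional robots to make a similar policy compulsory. The difficulty is that a specification in [2] refers to rooms and cannot refer to doors.

We place door $i$ between rooms $\mathsf{Front}_i$ and $\mathsf{Back}_i$. Both have a door-free exit to a room $\mathsf{Rest}_i$, where a robot may wait or move to $\mathsf{Front}_i$. Waiting in $\mathsf{Front}_i$ is not an available control. Each door is assigned two *sentry* robots. To *read* the door at time $t$, a sentry is in $\mathsf{Front}_i$ at time $t$ and tries the door. Its position at time $t+1$ reveals the door's state at time $t$, and it is back in $\mathsf{Rest}_i$ at time $t+2$.

### B. Lower Bound for the Optimal Policy

The original robot now acts on the sentries' positions. Readings arrive one step late, so a message must cross two door transitions, and $\rho$ is replaced by $\rho^2$. The proof is given in Appendix H.

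*Proposition 3:* Fix $\rho\in(0,1)$ and $\delta>0$. There is $c>0$ such that, for all large $L$, there is an instance with $K=1$, $L^{O(1)}$ rooms, and $O(\log^2L)$ robots and doors, whose AMEC admits only one policy. This policy is therefore optimal. It satisfies (2), and every pair in $\mathcal K_m\times\mathbb R$ has $\|e\|\ge1-L^{-c}$ whenever

$$m\le L^{2/(2-\rho^4)-\delta}.$$

For example, let $\rho=0.9$, which corresponds to a door that changes state once in 20 steps on average. The exponent over all stationary policies is about 1.68. The exponent over optimal policies lies between about 1.49 and 1.68.

## V. Conclusion

We determined the exponent of the Krylov basis size needed to evaluate stationary monitoring policies among independent symmetric two-state doors. When the task fixes the team state and (2) holds, the worst case at fixed accuracy is $L^{2/(2-\rho^2)+o(1)}$. The lower bounds apply to every way of fitting the coefficients, but not to other bases. The exact exponents for optimal policies and for general door models remain open.

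## Appendix A: Proof of Lemma 1

In this appendix, $\|g\|_p=\xi(g^p)^{1/p}$, and $\|g\|_0$ is the geometric mean. Borell's inequality [11], [12, Th. 3.2] states the following. If all doors have correlation $\rho$ and $g\ge0$, then

$$\|Qg\|_q\ge\|g\|_p\quad\text{for }q\le p\le1\text{ with }\rho^2(1-q)\le1-p. \tag{11}$$

It remains true when $|\rho_i|\le\rho$. Indeed, $Q$ is then the matrix for correlation $\rho$ times a doubly stochastic matrix, and the latter does not decrease $\|g\|_p$, by Jensen's inequality.

*Proof of (6):* Let $g=\sigma/\xi$ and $p=1-\rho^2$. Since $g\le\Lambda$, we have $\xi(g^p)\ge\Lambda^{p-1}$. By (11), the density $\phi=Qg$ of $\sigma Q$ has $\|\phi\|_0\ge\Lambda^{-\rho^2/(1-\rho^2)}$. The same holds for the density $\phi'$ of $\sigma'Q$. Jensen's inequality gives

$$\xi(\min\{\phi,\phi'\})\ge\xi\Big(\frac{\phi\phi'}{\phi+\phi'}\Big)\ge\frac{\|\phi\|_0\|\phi'\|_0}{2}.$$

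*Proof of (5), one door:* Let $Q_i$ be the matrix of door $i$, let $\nu$ be a distribution on $\{\pm1\}$, and let $D$ denote relative entropy. For a stochastic matrix $\widetilde Q$, put

$$D_0=D(\nu\|\xi),\qquad D_1=D(\nu\widetilde Q\|\xi),\qquad D_2=\sum_x\nu(x)D\big(\widetilde Q(x,\cdot)\|Q_i(x,\cdot)\big).$$

We claim that some $\widetilde Q$ satisfies

$$D_1\le aD_0,\qquad D_2\le bD_0. \tag{12}$$

Both $D_1$ and $D_2$ are convex and continuous in $\widetilde Q$. By separation, it suffices to prove $\min_{\widetilde Q}(D_2+\tau D_1)\le(b+\tau a)D_0$ for every $\tau>0$.

The variational formula for relative entropy gives

$$\tau D_1=\sup_{g>0}\big[-\nu\widetilde Q(\log g)+\log\|g\|_{-1/\tau}\big].$$

The bracket is concave in $\log g$. Exchanging the minimum and the supremum by the minimax theorem, and minimizing over each row of $\widetilde Q$, we obtain

$$\min_{\widetilde Q}(D_2+\tau D_1)=\sup_{g>0}\big[-\nu(\log Q_ig)+\log\|g\|_{-1/\tau}\big].$$

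Let $\tau'=\tau\rho^2/(1+\tau(1-\rho^2))$. The variational formula also gives

$$-\nu(\log Q_ig)\le\tau'D_0-\log\|Q_ig\|_{-1/\tau'}.$$

Since $\rho^2(1+1/\tau')=1+1/\tau$, inequality (11) bounds the supremum by $\tau'D_0$. Finally, $\tau'$ is concave in $\tau$, with value $a+b$ and derivative $a$ at $\tau=1$. Hence $\tau'\le b+\tau a$, which proves (12).

*Proof of (5), all doors:* Generate pairs $(X_i,Y_i)$ for $i=1,\dots,d$ in order. Draw $X_i$ from its conditional distribution $\nu_i$ under $\sigma$ given $X_1,\dots,X_{i-1}$. Draw $Y_i$ from $\widetilde Q_i(X_i,\cdot)$, where $\widetilde Q_i$ satisfies (12) for $\nu_i$. Define

$$I_0=\sum_i\log\big(2\nu_i(X_i)\big),\qquad I_1=\sum_i\log\big(2\nu_i\widetilde Q_i(Y_i)\big),\qquad I_2=\sum_i\log\frac{\widetilde Q_i(X_i,Y_i)}{Q_i(X_i,Y_i)}.$$

Given the earlier pairs, the $i$th terms have means $D_0,D_1,D_2$, evaluated at $(\nu_i,\widetilde Q_i)$. Also, $I_0=\log(\sigma(X)/\xi(X))\le\log\Lambda$.

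All likelihood ratios $r$ above lie in $[0,2/(1-\rho)]$, and on this interval $r\log^2r\le C(r\log r-r+1)$. Hence each term has conditional second moment at most $C$ times its conditional mean. By (12), the three martingales obtained by subtracting the conditional means have variances at most $C\,\mathsf E I_0\le C\log\Lambda$.

By Chebyshev's inequality, with probability at least $1/2$ all three martingales are at most $C\sqrt{\log\Lambda}$ in magnitude. On this event $\mathcal G$, the bound on $I_0$ and (12) give

$$e^{I_1}\le\Xi\Lambda^a,\qquad e^{I_2}\le\Xi\Lambda^b,\qquad\text{where }\Xi=e^{C\sqrt{\log\Lambda}}.$$

The probability of a pair $(x,y)$ can be written in two ways:

$$\sigma(x)Q(x,y)e^{I_2}=\xi(y)e^{I_1}\prod_i\frac{\nu_i(x_i)\widetilde Q_i(x_i,y_i)}{\nu_i\widetilde Q_i(y_i)}.$$

For fixed $y$, the last product sums to at most one over $x$, as is seen by summing over $x_d,x_{d-1},\dots$ in turn. Therefore,

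$$\Pr(\mathcal G,Y=y)\le\Xi\min\{\Lambda^b\sigma Q(y),\Lambda^a\xi(y)\}.$$

Summing over $y$ proves (5). ∎

## Appendix B: Proof of Lemma 2

*Approximation by low rank:* Note that $R\ge c$. Let $g=\lceil C_0\log(2R/c)\rceil$, with $C_0$ a large absolute constant, and let $j=\lceil g/c\rceil$. With $E=B-G$, we have

$$B^j=E^j+G_1,\qquad G_1=\sum_{i=0}^{j-1}E^iGB^{j-1-i},\qquad\|E^j\|\le e^{-g}.$$

The matrix $G_1$ is substochastic, and its rows are dominated by $\sum_{i<j}\nu B^i$. Enlarge this measure to a strictly positive measure $\nu_1$ of mass $R_1=2jR\le4gR/c$.

On $L^2(\nu_1)$, the squared Hilbert–Schmidt norm of $G_1$ is

$$\sum_{x,x'}\nu_1(x)G_1(x,x')^2/\nu_1(x')\le R_1.$$

Thus $G_1=F_0+E_0$, where $F_0$ has rank at most $4R_1$ and $E_0$ has norm at most $1/2$ on $L^2(\nu_1)$. By Jensen's inequality, $G_1$ maps $L^2(\nu_1)$ to the maximum norm with norm at most one. Hence $\|G_1E_0^g\|\le2^{-g}\sqrt{R_1}$.

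The matrix $F=G_1^{g+1}-G_1E_0^g$ has rank at most $r=\lceil4gR_1\rceil$. For $\bar B=B^{j(g+1)}$, we obtain

$$\bar B=F+E_1,\qquad\|E_1\|\le(g+1)e^{-g}+2^{-g}\sqrt{R_1}\le\tfrac14,$$

provided $C_0$ is large enough. In particular, $\|F\|\le5/4$.

*Approximation by a polynomial:* For $|z|\le2$, define

$$Y(z)=z(I-zE_1)^{-1}F,\qquad\Delta(z)=\det(I-Y(z)),\qquad\mathcal N(z)=\operatorname{adj}(I-Y(z))(I-zE_1)^{-1}.$$

These functions are analytic, and $\mathcal N(z)=\Delta(z)(I-z\bar B)^{-1}$ for $|z|<1$. Consequently, the $i$th Taylor coefficient of $\mathcal N$ is a polynomial in $\bar B$ of degree at most $i$.

A matrix $Z$ of rank at most $r'$ satisfies $|\det(I+Z)|\le(1+\|Z\|)^{r'}$. We have $\|Y(z)\|\le5$, and for vectors $x$ and $\ell$,

$$\ell'\operatorname{adj}(I-Y)x=\det(I-Y+x\ell')-\det(I-Y).$$

Taking $\|x\|\le1$ and $\sum_i|\ell_i|\le1$ shows that $\|\mathcal N(z)\|\le2(7^{r+1}+6^r)\le7^{r+2}$. By Cauchy's estimate, the $i$th Taylor coefficient has norm at most $7^{r+2}2^{-i}$.

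On the circle $|z|=1-1/k$, we have

$$|1/\Delta(z)|=\big|\det\big(I+z(I-z\bar B)^{-1}F\big)\big|\le(2k)^r .$$

In the formula

$$\bar B^k=\frac1{2\pi\mathrm i}\oint_{|z|=1-1/k}\frac{\mathcal N(z)}{z^{k+1}\Delta(z)}\,dz,$$

replace $\mathcal N$ by its Taylor polynomial of degree $k_0$. The result is a polynomial in $\bar B$ of degree at most $k_0$, and the error is at most $4(2k)^r7^{r+2}2^{-k_0}$. This is at most $1/k$ for some $k_0=O(r\log k)$.

Take the real part of this polynomial and put $k'=kj(g+1)$. The degree in $B$ is at most $k_0j(g+1)=O(g^4Rc^{-2}\log k)$. ∎

## Appendix C: Proof of Proposition 1

By (2), there is an integer $T$ with $2L\le T\le CL$ and $d\rho^T\le\log2$. For $t\ge T$, we then have $Q^t(s,s')\le(1+\rho^t)^d\xi(s')\le2\xi(s')$. Put $\Lambda=8KT$.

Fix an initial state $x$. Let $\vartheta$ be the first time $t>T$ at which $v_t\in V_\psi$. By Markov's inequality, $\Pr_x(\vartheta\le2T)\ge1/2$. For $v\in V_\psi$, let $p_v=\Pr_x(\vartheta\le2T,\ v_\vartheta=v)$. Call $v$ *heavy* if $p_v\ge1/(4K)$. The heavy states have total probability at least $1/4$.

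Summing over the $T$ possible values of $\vartheta$ gives

$$\Pr\nolimits_x(\vartheta\le2T,\ v_\vartheta=v,\ s_{\vartheta-1}=s)\le2T\xi(s).$$

For heavy $v$, the conditional distribution $\sigma_v$ of $s_{\vartheta-1}$ therefore satisfies $\sigma_v\le\Lambda\xi$. The event $\{\vartheta=t,\ v_t=v\}$ is determined by $x$ and $s_0,\dots,s_{t-1}$. Hence the conditional distribution of $s_\vartheta$ is $\sigma_vQ$.

Let $\alpha_x$ be the subprobability distribution of $(v_\vartheta,s_\vartheta)$ on $\{\vartheta\le2T\}$. Define the stochastic matrices

$$B=\frac{I+P}2\cdot\frac1{3T}\sum_{t=1}^{3T}P^t,\qquad U=\frac{I+P}2\cdot\frac1T\sum_{t=0}^{T-1}P^t .$$

The strong Markov property gives

$$B(x,\cdot)\ge\tfrac13\alpha_xU. \tag{13}$$

Let $\nu_0(v,s)=\Lambda^{a-b}\xi(s)$ for $v\in V_\psi$, and let $\nu_0$ vanish elsewhere. Set $G(x,\cdot)=\frac13\min\{\alpha_x,\nu_0\}U$. Then $0\le G\le B$, and all rows of $G$ are dominated by $\nu_0U$, which has mass $R=K\Lambda^{a-b}$. Applying (5) to each heavy state shows that the row sums are at least

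$$c=\tfrac1{12}\Lambda^{-b}e^{-C\sqrt{\log\Lambda}}.$$

Apply Lemma 2 with $k=\lceil9H^2/\epsilon^2\rceil$. As a polynomial in $P$, the matrix $q(B)$ has degree at most

$$(3T+1)\deg q\le\Lambda^{1+a+b}e^{C\sqrt{\log\Lambda}}\log(H/\epsilon).$$

This is at most the right side of (7), for a suitable constant there. Hence $\lambda_\mu q(B)u_1$ is a vector $f_w$ of the form (3).

Normalize $h_\mu$ so that $\|h_\mu\|\le H$. Since $\lambda_\mu u_1=\mathbf 1-(I-P)h_\mu$, we have

$$\mathbf 1-f_w=B^{k'}(I-P)h_\mu+\lambda_\mu\big(B^{k'}-q(B)\big)u_1 .$$

By unimodality of the binomial coefficients,

$$\Big\|\Big(\frac{I+P}2\Big)^k(I-P)\Big\|\le2\max_i\binom ki2^{-k}\le\frac2{\sqrt k}.$$

Thus $\|e\|\le2H/\sqrt k+L/k\le\epsilon$.

Now let $K=1$. The derivation of (13) used only (2). By (6) and (13), any two rows of $B$ have common mass at least

$$c'=\tfrac1{12}\Lambda^{-2\rho^2/(1-\rho^2)}.$$

Hence $B$ contracts $\operatorname{sp}$ by the factor $1-c'$. All $P$-invariant functions are therefore constant, so there is one recurrent class. Finally, $\|(I-P)h_\mu\|\le L$ implies $\|(I-B)h_\mu\|\le(3T+1)L$. It follows that $\operatorname{sp}(h_\mu)\le2(3T+1)L/c'\le L^C$. ∎

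## Appendix D: Proof of Lemma 3

*Construction:* Let $\chi(x)=e^{\mathrm i\pi x/J}$. For every $l\in\mathbb Z_J$, every sign $\pm$, and every $\theta\in\{1/N,2/N,\dots,1\}$, create a *ring* of messages indexed by $\mathbb Z_{2J}$. From position $x$ on this ring, the chain

- moves to $x+2l$ with probability $1-\theta$;
- moves to $x+2l\pm1$ with probability $\theta\cos(\pi/J)$;
- *resets* with the remaining probability $\theta(1-\cos(\pi/J))$.

On each ring, $y=1$ at position zero and $y=1/2$ elsewhere. Add one *home* message with $y=1/A$, which resets with probability $1/(AN)$ and otherwise stays.

Let $r_j$ be the reset probability of message $j$. Put $1/\kappa=\sum_j1/r_j$ and $\beta_j=\kappa/r_j$. A reset draws the next message from $\beta$. This defines $M$.

We have $1/\kappa=AN+O_J(N\log N)\le2AN$ when $C_J$ is large. The first two inequalities in (8) follow from $r_j\le1$ and $M(j,j')\ge r_j\beta_{j'}$. The third holds because $\beta$ is constant on each ring and the moves within a ring are translations.

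*Stationary distribution:* Direct substitution shows that the stationary distribution $\varpi$ of $M$ is proportional to $r_j^{-2}$. The rings have total weight $O_J(N^2)$, and home has weight $A^2N^2$. Hence $\varpi(y)\le1/A+O_J(A^{-2})$.

Every row of $M$ dominates $\kappa\beta$, and every entry is at least $\kappa^2$. For large $N$, the matrix $M'$ is therefore positive. The identity $\varpi'-\varpi=(\varpi'-\varpi)M+\varpi'(M'-M)$ gives $\sum_j|\varpi'_j-\varpi_j|\le4^{-N}/\kappa$. Thus $\varpi'(y)\le2/A$.

*Eigenvalues:* The row vector equal to $\bar\chi$ on one ring and zero elsewhere has sum zero, so its reset terms cancel. It is a left eigenvector of $M$ with eigenvalue

$$\zeta=(1-\theta)\chi(2l)+\theta\cos(\pi/J)\chi(2l\pm1).$$

Its absolute entries sum to $2J$, and its product with $y$ is $1/2$. Therefore,

$$|q(\zeta)|\le4J\|q(M)y\|. \tag{14}$$

Let $\Omega$ be the regular polygon whose vertices are the $J$th roots of unity, and write $\|q\|_\Omega=\max_\Omega|q|$. The numbers $\zeta$ lie on its boundary. Every boundary point is within $1/N$ of some $\zeta$ on the same edge.

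*A Markov inequality:* Let $\alpha=1+2/J$ and $\deg q\le k$, where $k\ge1$. Consider the convex lens

$$\Omega_0=\Big\{z:\Big|\arg\frac{1-z}{1+z}\Big|\le\frac\pi2-\frac\pi J\Big\},$$

including its tips $\pm1$. The function $u(z)=((z-1)/(z+1))^{1/\alpha}$ maps its exterior onto the right half-plane, with $u(\infty)=1$. By the maximum principle,

$$|q(z)|\le\Big|\frac{1+u(z)}{1-u(z)}\Big|^k\|q\|_{\Omega_0}\qquad(z\notin\Omega_0).$$

If $z\notin\Omega_0$ and $|z-1|\le(2k)^{-\alpha}$, then $|u(z)|\le1/(2k)$, and the factor is at most 3. Cauchy's estimate gives $|q'(1)|\le3(2k)^\alpha\|q\|_{\Omega_0}$.

The tip angle of $\Omega_0$ equals the vertex angle of $\Omega$. Hence a similar copy of $\Omega_0$, of a size depending only on $J$, fits inside $\Omega$ with its tip at any given boundary point. It follows that $|q'|\le O_J(k^\alpha)\|q\|_\Omega$ on the boundary of $\Omega$.

For $\deg q\le N^{1/\alpha}/C_J$, with $C_J$ large, this and (14) give

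$$\|q\|_\Omega\le2\max_\zeta|q(\zeta)|\le8J\|q(M)y\|.$$

Finally, $\Omega$ contains the disc of radius $1/2$ about zero, so the coefficient of $z^i$ in $q$ is at most $2^i\|q\|_\Omega$ in magnitude. Since $\|(M')^i-M^i\|\le i4^{-N}$, we get $\|q(M')-q(M)\|\le N^22^{-N}\|q\|_\Omega$. For large $N$, this yields $\|q\|_\Omega\le16J\|q(M')y\|$. Since $1\in\Omega$, (9) follows. ∎

## Appendix E: Proof of Lemma 4

Fix a small $\theta>0$, and put $d_0=\lfloor2(1-\theta)\theta^{-2}\log\Lambda\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $(1/2-\theta)d_0$ has measure at most $e^{-2\theta^2d_0}\le1/\Lambda$. A greedy choice therefore gives words $c_1,\dots,c_\Lambda\in\{\pm1\}^{d_0}$ with pairwise distances at least $(1/2-\theta)d_0$.

Let $S_j=\{s:\langle s,c_j\rangle\ge\theta d_0\}$. By Cramér's theorem,

$$-\log\xi(S_j)=d_0\big(\theta^2/2+O(\theta^4)+o(1)\big),$$

so $\xi(S_j)\ge1/\Lambda$ for small $\theta$ and large $\Lambda$.

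Put $u=\gamma\theta$. The decoder returns an index $j$ that maximizes $\frac{\rho u}2\langle s,c_j\rangle+\log\beta_j$. We use the two bounds

$$\mathbf 1\{s\text{ is decoded as }j'\}\le\frac{\beta_{j'}}{\beta_j}e^{\frac{\rho u}2\langle s,c_{j'}-c_j\rangle},\qquad\sigma_j(s)\le\Lambda e^{u(\langle s,c_j\rangle-\theta d_0)}\xi(s).$$

Let $\ell$ be the distance between $c_j$ and $c_{j'}$. The resulting expectation factorizes over the doors, which gives

$$\frac{\beta_j}{\beta_{j'}}W(j,j')\le\Lambda e^{-u\theta d_0}(\cosh u)^{d_0}\big(\cosh\rho u-\rho\tanh u\,\sinh\rho u\big)^{\ell}.$$

The logarithm of the last base is $-\rho^2u^2/2+O(u^4)<0$. Since $\ell\ge(1/2-\theta)d_0$, the logarithm of the right side is at most

$$\log\Lambda+d_0\Big(-u\theta+\frac{(2-\rho^2)u^2}4+O(\theta^3)\Big)=(1-\gamma+O(\theta))\log\Lambda+O(1).$$

Taking $\theta$ small completes the proof. ∎

## Appendix F: Proof of Lemma 5

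Let $E=I-W$, and write $|E|$ for its entrywise absolute value. There are at most $1/\kappa$ messages, and $1-W(j,j)\le\kappa/(4\beta_j)\le1/4$. Hence

$$(\beta|E|)_{j'}\le\beta_{j'}/4+\kappa/4\le\beta_{j'}/2 .$$

The series $\Gamma=W^{-1}M=\sum_{i\ge0}E^iM$ therefore converges, and $\beta|\Gamma|\le2\beta M\le4\beta$. From $W\Gamma=M$, we obtain

$$W(j,j)\Gamma(j,j')\ge M(j,j')-\frac{\kappa}{4\beta_j}(\beta|\Gamma|)_{j'}\ge0 .$$

Thus $\Gamma\ge0$, and $\Gamma\mathbf 1=W^{-1}\mathbf 1=\mathbf 1$. ∎

## Appendix G: Proof of Proposition 2

*Parameters:* We may assume $\delta<\gamma-1$ and $m=\lfloor L^{\gamma-\delta}\rfloor$. Put $\eta=\delta/10$. Fix an integer $J\ge2/\eta$ and a rational $\rho'\in(0,\rho]$ with $\gamma(\rho')\ge\gamma-\eta$. Let

$$\Lambda=\lfloor L^{1-2\eta}\rfloor,\qquad N=\lfloor L^{\gamma-1-6\eta}\rfloor,$$

and let $A$ be the power of two in $(L^\eta/2,L^\eta]$.

Take $M,\beta,\kappa,y$ from Lemma 3. The number $k$ of messages is at most $2AN\le\Lambda$. Take the code of Lemma 4 for signal doors of correlation $\rho'$. Since

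$$\Lambda^{\gamma-1-2\eta}=\Omega(L^{\gamma-1-4\eta}),\qquad 4/\kappa\le8L^{\gamma-1-5\eta},$$

Lemma 5 applies for large $L$ and gives $\Gamma$. Round the cumulative sums of each row of $\Gamma$ down to multiples of $2^{-\Lambda}$, obtaining $\Gamma'$. Since $N=o(\Lambda)$, the matrix $M'=W\Gamma'$ satisfies $\|M'-M\|\le2k2^{-\Lambda}\le4^{-N}$.

*Implementation:* Here $Q$ and $\xi$ refer to the signal doors. Choose $t_0\ge3$, of order $\log\log L$, such that $Q^{t_0}(s,s')\ge\xi(s')/2$. Write $(\rho')^{t_0}=n_1/n_2$ in lowest terms, and let $Z=(n_2^2-n_1^2)^{d_0}$. Choose $b_1$ with $Z2^{-b_1}\in(1/4,1/2]$, and set

$$p=\xi(S_1)Z2^{-b_1}\ge1/(4\Lambda).$$

If $s'\in S_j$ is at distance $\ell$ from $s$, then (10) equals

$$2^{-b_1}\,\frac{Zn_2^{d_0}}{(n_2+n_1)^{d_0-\ell}(n_2-n_1)^{\ell}}.$$

This is an integer multiple of $2^{-b_1}$ and is at most one. Thus $b_1=O(\log^2L)$ coin doors implement the test exactly. Another $\log_2A$ coin doors implement the choice of hub.

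In the drawing step, the coins are the digits of a binary fraction, which is compared with the cumulative sums of $\Gamma'(i,\cdot)$. After each digit, either the outcome is determined or the current dyadic interval contains one of these sums in its interior. There are at most $2k$ cases to remember. The testing step remembers $j$, $s$, and a counter. Since $2^{d_0}=L^{O(1)}$, polynomially many rooms suffice.

We also add *lobby* rooms $(j,r)$ for $0\le r\le\Lambda+t_0$. In these rooms, the robot counts $r$ down to zero. It then performs a test for message $j$ with acceptance probability $p\sigma_j(s')/\xi(s')$, which is again a multiple of $2^{-b_1}$, and continues as usual.

Let all pairs of distinct rooms be adjacent, with unit travel times. Place the doors on pairs between which the policy never moves. The whole MDP is then an AMEC for $\mathsf{GF}\psi$, with $K=1$.

*Timing:* Conditionally on the past up to the recording of $s$, the probability that the next test accepts with signal state $s'$ is $p\sigma_j(s')$. Hence the acceptance indicators are independent Bernoulli variables with parameter $p$. Independently of them, the messages sent at successive hub visits form a Markov chain with matrix $M'$. A hub visit with message $j$ is a visit to $o_1$ with probability $y(j)$.

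The mean length of a round is $\bar\tau=\Lambda+1+t_0/p=O(\Lambda\log\log L)$. From any state, a hub is reached in expected time at most $2\bar\tau$. Each later round ends in $o_1$ with conditional probability at least $1/A$. The expected time to reach $o_1$ is thus at most $(A+2)\bar\tau\le L$, which proves (2). Moreover,

$$\lambda_\mu=\bar\tau/\varpi'(y)\ge A\bar\tau/2. \tag{15}$$

*Reduction to the message chain:* The number of steps until the next test is a Markov chain. It counts down to zero, and then jumps to $\Lambda+t_0$ with probability $p$, which is a hub visit, or to $t_0-1$ otherwise.

Let $\iota_j$ be the following initial distribution. The robot is in the lobby room $(j,r)$, where $r$ has the stationary distribution of this counter, and the doors are independently uniform. Let $\alpha_{t,i}$ be the probability that the $(i+1)$th hub visit occurs at time $t$. It does not depend on $j$. For $t\ge1$,

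$$\iota_j(u_t)=\sum_i\alpha_{t,i}\big((M')^iy\big)(j),\qquad\sum_i\alpha_{t,i}=\frac1{\bar\tau}, \tag{16}$$

and $\alpha_{t,i}=0$ for $i>t/\Lambda$.

Given $w$ as in (3), define $q(z)=\sum_{t,i}w_t\alpha_{t,i}z^i$. Then $\iota_j(f_w)=(q(M')y)(j)$ and $q(1)=\lambda/\bar\tau$. Also,

$$\deg q=O(L^{\gamma-1-8\eta}),\qquad N^{J/(J+2)}=\Omega(L^{\gamma-1-7\eta}).$$

Thus (9) applies and gives

$$|\lambda|\le16J\bar\tau\max_j|\iota_j(f_w)|. \tag{17}$$

*Uniform weights:* By (17) and the Hahn–Banach theorem, there are numbers $c_j$, independent of $w$, such that $\sum_j|c_j|\le16J$ and $\lambda/\bar\tau=\sum_jc_j\iota_j(f_w)$. Expanding $\iota_j$, we can write

$$\lambda/\bar\tau=\sum_{v\text{ in the lobby}}c'_v\bar f_w(v),\qquad\sum_v|c'_v|\le16J,$$

where $\bar f_w(v)$ is the average of $f_w(v,\cdot)$ over door states.

Let $n_0$ be the present number of rooms. Add $\lceil n_0|c'_v|\rceil$ copies of each lobby room $v$, adjacent to all other rooms. The policy acts in a copy as it does in $v$, and it never enters a copy. For $t\ge1$, the values of $u_t$ at a copy equal those at $v$. All previous values, as well as (2) and (15), are unchanged.

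There are now at most $(16J+2)n_0$ rooms. Therefore,

$$|\lambda|/\bar\tau\le\frac1{n_0}\sum_{v\text{ a copy}}|\bar f_w(v)|\le(16J+2)\|f_w\|_2 .$$

If $\|e\|_2\le1$, then $\|f_w\|_2\le2$, and (15) gives $|\lambda|\le(64J+8)\lambda_\mu/A$. This proves the main assertion with $c=\eta/2$.

The least-squares pair has $\|e\|_2\le1$, by comparison with the zero pair. Finally, any pair with $\|e\|\le1$ has $\|e\|_2\le1$, so (4) gives $\|e\|\ge1-L^{-c}$. ∎

## Appendix H: Proof of Proposition 3

Use the parameters of Appendix G with $\gamma$ replaced by $2/(2-\rho^4)$. Choose the rational correlation $\rho'\le\rho$ of the signal doors so that $\gamma((\rho')^2)\ge2/(2-\rho^4)-\eta$. Apply Lemma 4 with correlation $(\rho')^2$, and omit the lobby.

Suppose that the original robot is in a hub at time $t$. The second sentry of each door reads it at time $t$. The first sentries take all other readings. They read at times $t+3,t+6,\dots,t+3\Lambda$ for the drawing step, and then every $t_0\ge3$ steps for the tests. The original robot keeps the schedule in its room and uses each reading one step after it is taken.

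An accepted test that is read at time $t'$ brings the original robot to a hub at time $t'+2$. At that time, all first sentries are in their $\mathsf{Rest}$ rooms and all second sentries are in their $\mathsf{Front}$ rooms. The signal doors have distribution $\sigma_jQ^2$, as the code requires. Hence the messages again form a chain with matrix $M'$, independent of the round lengths. These lengths now have mean $\bar\tau=3\Lambda+2+t_0/p$, and (2) and (15) follow as before.

Every control is now a function of the vector $z$ of robot positions alone. Use one atomic proposition for each robot and room, and identify $z$ with the conjunction that describes it. Let $\operatorname{Succ}(z)$ be the set of possible successors of $z$ under the prescribed control. Start in the hub configuration, and take

$$\varphi=\mathsf G\bigwedge_z\Big(z\Rightarrow\mathsf X\bigvee_{z'\in\operatorname{Succ}(z)}z'\Big),$$

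where $z$ ranges over the reachable configurations. Let $\psi$ state that the original robot is in $o_1$. The automaton remembers the current configuration and has a rejecting sink.

Any other control violates $\varphi$. In particular, a reading sentry can remain in $\mathsf{Front}_i$ only by trying a closed door. Thus the AMEC is the recurrent class of the prescribed policy, it admits no other policy, and $K=1$.

Finally, start a round from the distribution of the state at a hub visit with message $j$. Let $\iota_j$ be the expected occupation measure of this round, divided by $\bar\tau$. It is a probability distribution, and it is supported on the AMEC because $M'$ is positive.

Under $\iota_j$, the future hub times form a stationary renewal process that is independent of the messages. The first future message has distribution $M'(j,\cdot)$. Hence (16) holds with $(M')^{i+1}$ in place of $(M')^i$. This raises the degree of $q$ by one and leaves $q(1)$ unchanged, so (17) still holds.

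If $\|e\|\le1$, then $\|f_w\|\le2$. By (15) and (17), $|\lambda|\le64J\lambda_\mu/A$. Inequality (4) now gives $\|e\|\ge1-L^{-\eta/2}$ for large $L$. ∎

## References

[1] X. Ding, S. L. Smith, C. Belta, and D. Rus, "Optimal control of Markov decision processes with linear temporal logic constraints," *IEEE Trans. Autom. Control*, vol. 59, no. 5, pp. 1244–1257, 2014.

[2] K. Deng, Y. Chen, and C. Belta, "An approximate dynamic programming approach to multiagent persistent monitoring in stochastic environments with temporal logic constraints," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[3] Y. Chen, K. Deng, and C. Belta, "Multi-agent persistent monitoring in stochastic environments with temporal logic constraints," in *Proc. IEEE Conf. Decision Control*, 2012, pp. 2801–2806.

[4] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," arXiv:2504.09913, 2025.

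[5] M. Petrik, "An analysis of Laplacian methods for value function approximation in MDPs," in *Proc. Int. Joint Conf. Artif. Intell.*, 2007.

[6] R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman, "An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2008.

[7] E. Xia and M. J. Wainwright, "Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces," arXiv:2210.11377, 2022.

[8] M. Gargiani, R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros, "Inexact policy iteration methods for large-scale Markov decision processes," arXiv:2404.06136, 2024.

[9] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," arXiv:1905.09963, 2019.

[10] C. Chen, E. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

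[11] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, pp. 225–234, 1982.

[12] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, pp. 299–336, 2006.

[13] S. Beigi and C. Nair, "Equivalent characterization of reverse Brascamp–Lieb-type inequalities using information measures," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[14] E. A. Haroutunian, "Bounds for the exponent of the probability of error for a semicontinuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, no. 4, 1968.

[15] O. Nevanlinna, "Convergence of Krylov methods for sums of two operators," *BIT*, vol. 36, 1996.

[16] G. Szegő, "Über einen Satz von A. Markoff," *Math. Z.*, vol. 23, 1925.

[17] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

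[18] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[19] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.
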